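\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Reverse entropy power inequalities]{On asymptotically sharp reverse
entropy power inequalities for convex measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ and $Y$ be independent with a common density $V^{-(n+\gamma)}$ on
$\RR^n$, where $V$ is convex and $\gamma>0$. We show that the supremum of the
entropy power ratio $H(X-Y)/H(X)$ is $(1+o(1))\,e^{2\psi(2\gamma)-2\psi(\gamma)}$
as $n\to\infty$, uniformly in $\gamma$, where $\psi$ is the digamma function.
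For fixed $\gamma$, the Pareto law maximizes $h(X-Y)-h(X)$ up to an additive
error bounded in $n$. We also show that, after volume-preserving linear maps,
the entropy power inequality can be reversed in this class with a constant
independent of the number of summands if and only if $\gamma>2$. Using a sharp
entropy bound from a recent preprint, we find the latter constant exactly for
integer $\gamma\geq3$, and in the limit $n\to\infty$ for all $\gamma>2$.
\end{abstract}

\maketitle

\section{Best constants in the reversibility problem}

For a random vector $X$ in $\RR^n$ with density $f$, write
$$
h(X)=-\int_{\RR^n}f\log f\,dx,\qquad H(X)=e^{2h(X)/n}
$$
for its entropy and entropy power. By the Shannon--Stam inequality,
$H(X+Y)\geq H(X)+H(Y)$ for independent summands with finite entropies.
Bounds in the other direction need a hypothesis on the densities. We work with
the class $\cP(n,\gamma)$ of probability densities
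\begin{equation}\label{cvx}
f=V^{-\beta},\qquad \beta=n+\gamma,\quad\gamma>0,
\end{equation}
where $V:\RR^n\to(0,+\infty]$ is convex. In Borell's terminology \cite{Bor},
these are the densities of the $(-1/\gamma)$-concave measures. The classes grow
as $\gamma$ decreases, and each contains all log-concave densities.

An important member of $\cP(n,\gamma)$ is the Pareto density
\begin{equation}\label{pareto}
\frac{\Gamma(\beta)}{\Gamma(\gamma)}\,(1+x_1+\dots+x_n)^{-\beta},
\qquad x_1,\dots,x_n>0.
\end{equation}
It is the density of $P=\cE/G$, where $\cE$ has independent standard
exponential coordinates and $G$ is an independent gamma variable of shape
$\gamma$ and scale one.

Bobkov and Madiman \cite{BM12} reversed the entropy power inequality for two
suitably positioned summands when $\beta\geq\max\{2n+1,\beta_0n\}$ with
$\beta_0>2$. In \cite{BM13} they proved that the ratio
\begin{equation}\label{minratio}
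\frac{\min\{H(X+Y),H(X-Y)\}}{H(X)}
\end{equation}
is unbounded over independent identically distributed (i.i.d.) $X,Y$ with a
convex distribution on the line. They also obtained
\begin{equation}\label{old}
H(X-Y)\leq e^{2\beta_0/(\beta_0-1)}H(X),
\end{equation}
provided that $X-Y$ itself has a density \eqref{cvx} with
$\beta\geq\max\{n+1,\beta_0n\}$, $\beta_0>1$. They asked for which $\gamma$ the
ratio $H(X-Y)/H(X)$ has a dimension-free bound when $X$ has a density in
$\cP(n,\gamma)$.

The log-concave case is now understood. The sharp inequality
$H(X-Y)\leq4H(X)$, conjectured by Madiman and Kontoyiannis \cite{MK} on the line
and by Melbourne and Tkocz \cite{MT} in $\RR^n$, was proved by Han, Zhan, Zhou
and Zhu \cite{HZZZ}. See Fu and Li \cite{FL} and Pandis \cite{Pan} for
extensions and another proof.

We determine what replaces the number $4$ for heavy-tailed measures. With
$\psi=\Gamma'/\Gamma$, put
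\begin{gather*}
\delta(\gamma)=\psi(2\gamma)-\psi(\gamma),\\
\eta(a)=\log\Gamma(a)+a-a\psi(a),\qquad J=J(n,\gamma)=\eta(\gamma)-\eta(n+\gamma).
\end{gather*}
The last quantity is only logarithmic in the dimension:
\begin{equation}\label{Jbound}
0<J\leq\frac12\log\Big(1+\frac n\gamma\Big)+\frac12\log\Big(1+\frac1{2\gamma}\Big).
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\geq1$ and $\gamma>0$. If $X,Y$ are i.i.d.\ with a density in
$\cP(n,\gamma)$, then for either sign
\begin{equation}\label{upper}
h(X\pm Y)-h(X)\leq n\delta(\gamma)+\min\{J,\ \log(n+1)+13\}.
\end{equation}
The supremum $\Delta(n,\gamma)$ of $h(X-Y)-h(X)$ over this class satisfies
\begin{equation}\label{lower}
\Delta(n,\gamma)\geq n\delta(\gamma)-\log2
\end{equation}
and
\begin{equation}\label{twoterm}
\Big|\Delta(n,\gamma)-n\delta(\gamma)-\frac12\log\Big(1+\frac n\gamma\Big)\Big|
\leq c_\gamma,
\end{equation}
where $c_\gamma$ depends only on $\gamma$ and may be taken to be $5/2$ for
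$\gamma\geq1$. Both \eqref{lower} and \eqref{twoterm} also hold for the value
of $h(X-Y)-h(X)$ at the Pareto density \eqref{pareto}.
\end{theorem}

In terms of entropy powers,
$$
4^{-1/n}\,e^{2\delta(\gamma)}\ \leq\ \sup_{\cP(n,\gamma)}\frac{H(X-Y)}{H(X)}
\ \leq\ \big(e^{13}(n+1)\big)^{2/n}\,e^{2\delta(\gamma)}.
$$
So every $\gamma>0$ is admissible in the question of \cite{BM13}, and the best
constant is asymptotic to $e^{2\delta(\gamma)}$, uniformly in $\gamma$. This
limit equals $16$ for $\beta=n+\frac12$ and $e^2$ for $\beta=n+1$, and it
decreases to $4$ as $\gamma\to\infty$. Note that knowing the ratio of entropy
powers up to a constant factor would locate $\Delta(n,\gamma)$ only within
$O(n)$, whereas the error in \eqref{twoterm} is bounded in $n$.

The non-reversibility theorem of \cite{BM13} takes the following form.

\begin{theorem}\label{thm:min}
Let $n\geq1$ and $0<\gamma\leq1$. The supremum $Q$ of the ratio
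\eqref{minratio} over i.i.d.\ $X,Y$ with a density in $\cP(n,\gamma)$ satisfies
$$
-\frac6n\ \leq\ \log Q-\frac1\gamma\ \leq\ 4\gamma+\frac{2\log(n+1)+26}{n}.
$$
\end{theorem}

The entropy power inequality holds with the same constant for any number of
summands, and one may ask this of its reverse too. Reversibility then fails
well before one reaches the class of all convex measures. Let
$C(n,\gamma)\in[1,\infty]$ be the smallest constant such that
$$
\inf_{T_1,\dots,T_m}H(T_1X_1+\dots+T_mX_m)\leq C(n,\gamma)\sum_{i=1}^mH(X_i)
$$
for all $m$ and all independent, not necessarily identically distributed, $X_i$
with densities in $\cP(n,\gamma)$. The infimum is over linear maps with
$|\det T_i|=1$.

The connection of such questions with the slicing problem is known from
\cite{BM11,MaKo}. The slicing theorem of Klartag and Lehec \cite{KL}, in the
entropic form of \cite{BM11}, provides an absolute constant $c_0\in\RR$ such
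that
\begin{equation}\label{slicing}
h(\zeta)\geq c_0d+\tfrac12\log\det\Cov(\zeta)
\end{equation}
for every $d$ and every $\zeta$ with a log-concave density on $\RR^d$. The
preprint \cite{OAI} establishes \eqref{slicing} with the optimal value
$c_0=1$. We use that value only in part (b) below. For $\gamma>2$ set
$$
C_P(n,\gamma)=\frac{2\pi}{e}\,\frac{e^{2\psi(\gamma)}}{(\gamma-1)(\gamma-2)}
\left[\Big(1+\frac n{\gamma-1}\Big)e^{-2J}\right]^{1/n}.
$$

\begin{theorem}\label{thm:many}
{\rm (a)} If $0<\gamma\leq2$, then $C(n,\gamma)=\infty$ for every $n$. If
$\gamma>2$, then $C(n,\gamma)\geq C_P(n,\gamma)$ and
$\sup_nC(n,\gamma)<\infty$.

{\rm (b)} Given \eqref{slicing} with $c_0=1$, we have
$C(n,\gamma)=C_P(n,\gamma)$ for every $n$ and every integer $\gamma\geq3$, and,
for every real $\gamma>2$,
$$
\lim_{n\to\infty}C(n,\gamma)=
\frac{2\pi}{e}\,\frac{e^{2\psi(\gamma)}}{(\gamma-1)(\gamma-2)}.
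$$
\end{theorem}

All three theorems rest on writing \eqref{cvx} as a mixture of the log-concave
densities proportional to $e^{-sV}$. In Section~\ref{sec:mix} we show that the
logarithm of the mixing variable is most dispersed in the Pareto case.
Section~\ref{sec:comp} treats sums and differences of two components of the
mixture, using an inequality of Fu and Li. The theorems are proved in
Sections~\ref{sec:pf} and~\ref{sec:many}, and Section~\ref{sec:rmk} discusses
their scope.

\section{Convex measures as mixtures of log-concave measures}\label{sec:mix}

We write $I(\cdot\,;\cdot)$ for mutual information and $D(\cdot\|\cdot)$ for
relative entropy. Let $G_a$ denote a gamma variable of shape $a$ and scale one.
Then $\log G_a$ has density $u_a(t)=e^{at-e^t}/\Gamma(a)$, mean $\psi(a)$,
variance $\psi'(a)$ and entropy $\eta(a)$. By Stirling's formula,
\begin{equation}\label{stirling}
\|u_a\|_\infty=\frac{a^ae^{-a}}{\Gamma(a)}\leq\sqrt{\frac a{2\pi}}.
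\end{equation}
Comparing $\psi'(a)=\sum_{j\geq0}(a+j)^{-2}$ with integrals, by the trapezoid
and midpoint rules, gives
$\frac1a+\frac1{2a^2}<\psi'(a)<\frac1{a^2}+\frac1{a+1/2}$. Since
$-\eta'(a)=a\psi'(a)-1$, we get
\begin{equation}\label{etaprime}
0<-\eta'(a)<\frac1a-\frac1{2a+1}.
\end{equation}
Integration yields \eqref{Jbound} and $\eta(\gamma)-\eta(2\gamma)\leq\log2$.
The duplication and recurrence formulas for $\psi$ give
\begin{equation}\label{delta}
\delta(\gamma)=\log2+\frac{\psi(\gamma+\frac12)-\psi(\gamma)}2
=\frac1{2\gamma}+\psi(2\gamma+1)-\psi(\gamma+1).
\end{equation}
Hence $\delta$ decreases to $\log2$, and
$0\leq\delta(\gamma)-\frac1{2\gamma}\leq\min\{\log2,2\gamma\}$.

Let $X$ have a density \eqref{cvx}. It is known that $V(x)\geq c(1+|x|)$ for
some $c>0$ depending on $V$ \cite{Bob}. Thus $X$ has a bounded density and
finite moments of all orders in $(0,\gamma)$. The same holds for independent
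sums of such vectors, so their entropies are finite. Changing $V$ on a null
set, we take it to be lower semicontinuous. It then has compact sublevel sets
and attains its minimum.

Let $R$ be a copy of $G_\beta$ independent of $X$, and define
$$
S=R/V(X).
$$
This construction is classical for the Pareto and Student laws. The pair
$(X,S)$ has density $s^{\beta-1}e^{-sV(x)}/\Gamma(\beta)$. Given $S=s$, the
vector $X$ therefore has the log-concave density
$$
p_s=\frac{e^{-sV}}{F(s)},\qquad F(s)=\int e^{-sV}dx,
$$
and $S$ has density $s^{\gamma-1}\Lambda(s)/\Gamma(\beta)$, where
$$
\Lambda(s)=s^nF(s)=\int e^{-sV(y/s)}\,dy.
$$
The function $sV(y/s)$ is jointly convex, so $\Lambda$ is log-concave by
Pr\'ekopa's theorem. This last fact is taken from \cite[Theorem 2.9]{FMW}.

The next lemma is proved by a crossing argument of a kind familiar in the
theory of the dispersive order \cite{Sha}.

\begin{lemma}\label{lem:contr}
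The variable $\log S$ is distributed as $\varphi(\log G_\gamma)$, for a $C^1$
function $\varphi$ with $0<\varphi'\leq1$.
\end{lemma}

\begin{proof}
The density $v(t)=e^{\gamma t}\Lambda(e^t)/\Gamma(\beta)$ of $\log S$ is
positive and continuous. Let $\varphi$ be the increasing map carrying
$u_\gamma$ to $v$, so that $v(\varphi)\varphi'=u_\gamma$. Fix $t_0$, and put
$c=\varphi(t_0)-t_0$ and
$$
r(t)=\frac{v(t+c)}{u_\gamma(t)}={\rm const}\cdot\Lambda(e^ce^t)\,e^{e^t}.
$$
This is a log-concave function of $e^t$, so $\{r\geq1\}$ is an interval. By the
choice of $c$, the densities $ru_\gamma$ and $u_\gamma$ give equal mass to
$(-\infty,t_0)$, and also to $(t_0,\infty)$. The interval $\{r\geq1\}$ thus
meets both half-lines and contains $t_0$. Hence $\varphi'(t_0)=1/r(t_0)\leq1$.
\end{proof}

\begin{lemma}\label{lem:cons}
Let $S'$ be an independent copy of $S$, and let $s_0=\exp(\EE\log S)$. Then
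\begin{gather}
I(X;S)\leq J,\label{info}\\
\EE\log\frac{S+S'}{\sqrt{SS'}}\leq\delta(\gamma),\label{spread}\\
s_0^a\,\EE S^{-a}\leq e^{a\psi(\gamma)}\,\EE G_\gamma^{-a}
\qquad(0<a<\gamma).\label{moments}
\end{gather}
All three are equalities for the Pareto density.
\end{lemma}

\begin{proof}
We have $h(\log S\,|\,X)=\eta(\beta)$ and
$h(\log S)=\eta(\gamma)+\EE\log\varphi'(\log G_\gamma)\leq\eta(\gamma)$, which
gives \eqref{info}.

The integrand in \eqref{spread} is an increasing function of
$|\log S-\log S'|$. By Lemma~\ref{lem:contr}, its mean is at most the
corresponding mean for two independent copies of $G_\gamma$, which is
$\psi(2\gamma)-\psi(\gamma)$.

For \eqref{moments}, put $A(t)=\varphi(t)-\log s_0$ and $B(t)=t-\psi(\gamma)$.
The function $B-A$ is nondecreasing and has mean zero under $u_\gamma$, so it
vanishes at some $t_0$. For the convex function $\Phi(x)=e^{-ax}$,
$$
\Phi(B)-\Phi(A)\geq\Phi'(A)(B-A)\geq\Phi'(A(t_0))(B-A),
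$$
and we integrate against $u_\gamma$. In the Pareto case $\log\Lambda$ is affine,
so $S$ is distributed as a multiple of $G_\gamma$, and equality holds throughout.
\end{proof}

Inequality \eqref{moments} is a form of the R\'enyi entropy comparison of
Fradelizi, Li and Madiman \cite{FLM}. From the equality case of \eqref{info} we
also record that
\begin{equation}\label{hP}
h(P)=h(P\,|\,G)+I(P;G)=n-n\psi(\gamma)+J.
\end{equation}

\section{Sum and difference inequalities for the components}\label{sec:comp}

The following lemma is a special case of a theorem of Fu and Li
\cite[Theorem 5.5]{FL}. For completeness we include a proof by the
interpolation method of \cite{HZZZ,FL}.

\begin{lemma}\label{lem:FL}
If $X,Y$ are independent with log-concave densities $p,q$ on $\RR^n$, then
$$
h(X-Y)\leq\frac{h(X)+h(Y)}2+n\log2-\log\int\sqrt{pq}\,dx.
$$
\end{lemma}

\begin{proof}
We may assume that $\int\sqrt{pq}>0$. By Pr\'ekopa's theorem,
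$$
w(a,z)=\int p\Big(\frac{x+z}a\Big)^a q\Big(\frac xa\Big)^a dx
$$
is log-concave on $(0,\infty)\times\RR^n$. Here $g=w(1,\cdot)$ is the density
of $X-Y$, and $w(\frac12,0)=2^{-n}\int\sqrt{pq}$. For $0<\varepsilon<1$,
integrate the inequality
$g(z)^{1-\varepsilon}w(\frac12,0)^\varepsilon\leq
w(1-\frac\varepsilon2,(1-\varepsilon)z)$ over $z$ to get
$$
w(\tfrac12,0)^\varepsilon\int g^{1-\varepsilon}\leq
\frac{(1-\varepsilon/2)^{2n}}{(1-\varepsilon)^n}
\int p^{1-\varepsilon/2}\int q^{1-\varepsilon/2}.
$$
Take logarithms, divide by $\varepsilon$ and let $\varepsilon\to0$. The
fraction is $1+O(\varepsilon^2)$. The three integrals may be differentiated at
$\varepsilon=0$, since log-concave densities are bounded and decay
exponentially. This gives the claim.
\end{proof}

For two components of our mixture, the log-concavity of $\Lambda$ controls the
last term. It also gives the same bound for the sum.

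\begin{lemma}\label{lem:comp}
If $X_s,Y_t$ are independent with densities $p_s,p_t$, then
$$
h(X_s\pm Y_t)\leq\frac{h(X_s)+h(Y_t)}2+n\log\frac{s+t}{\sqrt{st}}.
$$
\end{lemma}

\begin{proof}
For the difference, apply Lemma~\ref{lem:FL} with
$$
\int\sqrt{p_sp_t}\,dx=\Big(\frac{2\sqrt{st}}{s+t}\Big)^n
\frac{\Lambda(\frac{s+t}2)}{\sqrt{\Lambda(s)\Lambda(t)}}
\geq\Big(\frac{2\sqrt{st}}{s+t}\Big)^n.
$$
For the sum, let $L=\log\Lambda$. Then
$$
\EE V(X_s)=\frac ns-L'(s),\qquad h(X_s)=n-n\log s+L(s)-sL'(s).
$$
Since $L(r)\leq L(s)+(r-s)L'(s)$, we have for every $r>0$
\begin{equation}\label{tangent}
r\,\EE V(X_s)+\log F(r)\leq h(X_s)+n\Big(\frac rs-1+\log\frac sr\Big).
\end{equation}
Nonnegativity of relative entropy with respect to $p_r$, together with the
convexity of $V$, gives
$$
h\Big(\frac{X_s+Y_t}2\Big)\leq r\,\frac{\EE V(X_s)+\EE V(Y_t)}2+\log F(r).
$$
Choose $r=2st/(s+t)$, so that $r/s+r/t=2$. It remains to use \eqref{tangent}
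at $s$ and at $t$, and to add $n\log2$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:min}}\label{sec:pf}

Let $(Y,R',S')$ be an independent copy of $(X,R,S)$. Fix a sign, and write
$$
Z=X\pm Y,\qquad\omega=\log\frac{S+S'}{\sqrt{SS'}}\geq\frac12\Big|\log\frac{S'}S\Big|.
$$
By data processing, $I(Z;S,S')\leq I(X,Y;S,S')=2I(X;S)$.
Lemmas~\ref{lem:comp} and~\ref{lem:cons} now give
\begin{align*}
h(Z)&=h(Z\,|\,S,S')+I(Z;S,S')\\
&\leq h(X\,|\,S)+n\,\EE\omega+2I(X;S)\\
&=h(X)+n\,\EE\omega+I(X;S)\ \leq\ h(X)+n\delta(\gamma)+J.
\end{align*}
This is the first bound in \eqref{upper}. By \eqref{etaprime},
$J\leq\log(1+n/\gamma)$, so for $\gamma\geq1$ the second bound follows as well.

\subsection*{The second bound for $\gamma\leq1$}
As $\gamma\to0$, conditioning on both $S$ and $S'$ costs too much. We shall do
so only when they are comparable, and otherwise compare $Z$ with the larger
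summand.

After a translation and a dilation of $X$, assume that $\min V=V(0)=1$. The
sets $K_t=\{V\leq t\}$ are convex bodies for $t>1$, and
$\beta\int_1^\infty t^{-\beta-1}|K_t|\,dt=1$. Put $N=n+1$ and
$$
q_1(z)=e^{-2}\beta\int_{N^3}^\infty t^{-\beta-1}\,
1_{K_t\pm K_{t/N^3}}(z)\,dt.
$$
From the definition,
\begin{equation}\label{q1}
q_1(x\pm y)\geq e^{-2}\max\{V(x),N^3V(y)\}^{-\beta}.
\end{equation}

We claim that $\int q_1\leq1$. Let $\varepsilon=N^{-2}$ and
$\lambda=\varepsilon(1+1/N)$. For $t\geq N^3$ and $x\in K_t$, convexity gives
$V(\varepsilon x)\leq\varepsilon t+1\leq\lambda t$. Thus
$K_t\subset\varepsilon^{-1}K_{\lambda t}$, and clearly
$K_{t/N^3}\subset K_{\lambda t}$. A convex body $K$ with centroid at the origin
satisfies $-K\subset nK$. Hence every convex body satisfies
$|K\pm\varepsilon K|\leq(1+n\varepsilon)^n|K|\leq e|K|$, and so
$$
|K_t\pm K_{t/N^3}|\leq e\,\varepsilon^{-n}|K_{\lambda t}|.
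$$
Changing variables and using $\beta\leq N$, we obtain
$$
\int q_1\leq e^{-1}\varepsilon^{-n}\lambda^\beta
=e^{-1}\varepsilon^\gamma(1+1/N)^\beta\leq1.
$$

Let $q_0$ be the density of $Z$, and let $q_2(z)=q_1(\pm z)$. Consider the events
$$
A_1=\{S'>N^5S\},\qquad A_2=\{S>N^5S'\},\qquad A_0=(A_1\cup A_2)^c.
$$
Since $(q_0+q_1+q_2)/3$ has integral at most one,
\begin{equation}\label{split}
h(Z)\leq\log3+\sum_{j=0}^2\EE[-\log q_j(Z);A_j].
\end{equation}
We compare each term with
$$
U=\frac\beta2\big(\log V(X)+\log V(Y)\big),\qquad\EE U=h(X).
$$

On $A_1$ we have $V(Y)/V(X)\leq N^{-5}R'/R$. So, by \eqref{q1} and
$\log^+x\leq\sqrt x$,
\begin{align*}
-\log q_1(Z)&\leq2+\beta\log V(X)+\beta\log^+\frac{R'}{N^2R}\\
&\leq2+U+\frac\beta2\log\frac{S'}S+\frac\beta2\log\frac R{R'}+\sqrt{\frac{R'}R}.
\end{align*}
Given $(X,Y)$, the variable $\log(R/R')$ has mean zero, and $A_1$ is the event
that it lies below a certain level. Hence $\EE[\log(R/R');A_1]\leq0$. Also,
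$\EE\sqrt{R'/R}=\Gamma(\beta+\frac12)\Gamma(\beta-\frac12)/\Gamma(\beta)^2$
decreases in $\beta$ and equals $\pi/2$ at $\beta=1$. Exchanging $X$ and $Y$ to
handle $A_2$, we conclude that
\begin{equation}\label{far}
\EE[-\log q_j(Z);A_j]\leq\EE[U+\beta\omega;A_j]+4,\qquad j=1,2.
\end{equation}

For $A_0$, put $d(s)=D(p_s\|f)$. By Bayes' formula and \eqref{stirling},
$$
\frac{p_s(x)}{f(x)}=\frac{u_\beta(\log s+\log V(x))}{v(\log s)}
\leq\frac{\sqrt N}{v(\log s)},
$$
where $v$ is the density of $\log S$. In particular,
$d(s)\leq\log(\sqrt N/v(\log s))$. By data processing, the relative entropy of
$X_s\pm Y_t$ with respect to $Z$ is at most $d(s)+d(t)$. Therefore
\begin{align*}
\EE[-\log q_0(Z)\,|\,S=s,S'=t]&\leq h(X_s\pm Y_t)+d(s)+d(t),\\
\EE[U\,|\,S=s,S'=t]&=\tfrac12\big(h(X_s)+h(Y_t)+d(s)+d(t)\big).
\end{align*}
Lemma~\ref{lem:comp} and the symmetry of $A_0$ yield
\begin{equation}\label{near}
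\EE[-\log q_0(Z);A_0]\leq\EE[U+n\omega;A_0]+\EE[d(S);A_0].
\end{equation}
Integrating first in $\log S$ shows that $\EE[1_{A_0}/v(\log S)]=10\log N$.
By Jensen's inequality,
$$
\EE[d(S);A_0]\leq\EE\log\Big(1+\frac{\sqrt N\,1_{A_0}}{v(\log S)}\Big)
\leq\log\big(1+10\sqrt N\log N\big)\leq\log(8N).
$$
Inserting \eqref{far} and \eqref{near} in \eqref{split}, and using
\eqref{spread}, we arrive at
$$
h(Z)-h(X)\leq n\delta(\gamma)+\gamma\delta(\gamma)+8+\log(24N).
$$
Since $\gamma\delta(\gamma)\leq\frac12+\log2$, the proof of \eqref{upper} is
complete.

\subsection*{The difference of two Pareto vectors}
Now let $X=\cE/G$, let $Y=\cE'/G'$ be an independent copy, and let $Z=X-Y$.
Given $(G,G')$, the coordinates of $Z$ are independent with density
$$
\frac{GG'}{G+G'}\,e^{-Gz^+-G'z^-},\qquad z\in\RR,
$$
whose entropy is $1+\log\frac{G+G'}{GG'}$. Together with \eqref{hP}, this gives
$$
h(Z)-h(X)=n\delta(\gamma)+I(Z;G,G')-J.
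$$
The variables $\Sigma=G+G'$ and $B=G'/\Sigma$ are independent. The first is
gamma of shape $2\gamma$, and the second is beta with parameters
$(\gamma,\gamma)$. Given $(Z,B)$, the variable $\Sigma$ is gamma of shape
$n+2\gamma$ with some scale. Thus
$$
I(Z;G,G')=I(Z;B)+I(Z;\Sigma\,|\,B)=I(Z;B)+\eta(2\gamma)-\eta(n+2\gamma).
$$
As $\eta$ is decreasing and $\eta(\gamma)-\eta(2\gamma)\leq\log2$, we get
\begin{equation}\label{Plower}
h(Z)-h(X)\geq n\delta(\gamma)-\log2+I(Z;B),
\end{equation}
which proves \eqref{lower}.

Given $B$, the number $\nu$ of positive coordinates of $Z$ is binomial with
parameters $(n,B)$. For this beta-binomial pair,
$\EE\Var(B\,|\,\nu)=\frac{2\gamma}{n+2\gamma}\Var(B)$. Bounding $h(B\,|\,\nu)$
by the Gaussian entropy, we find
$$
I(Z;B)\geq I(\nu;B)\geq\frac12\log\Big(1+\frac n{2\gamma}\Big)-D(B),
$$
where $D(B)=\frac12\log(2\pi e\Var B)-h(B)$ is finite and depends only on
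$\gamma$. Hence \eqref{Plower} implies
$$
h(Z)-h(X)\geq n\delta(\gamma)+\frac12\log\Big(1+\frac n\gamma\Big)
-\frac32\log2-D(B).
$$
With \eqref{upper} and \eqref{Jbound}, this gives \eqref{twoterm}. For
$\gamma\geq1$ the density $p$ of $B$ is log-concave, so it obeys the standard
bound $\|p\|_\infty^2\Var(B)\leq1$. Then $D(B)\leq\frac12\log(2\pi e)$, and
$\frac32\log2+\frac12\log(2\pi e)<\frac52$. This finishes the proof of
Theorem~\ref{thm:main}.

\subsection*{The sum of two Pareto vectors}
The upper bound in Theorem~\ref{thm:min} follows from \eqref{upper} and
$\delta(\gamma)\leq\frac1{2\gamma}+2\gamma$. In view of \eqref{Plower}, for the
lower bound it suffices to show that, for Pareto vectors and $\gamma\leq1$,
\begin{equation}\label{sumlower}
h(X+Y)-h(X)\geq\frac n{2\gamma}-3.
\end{equation}
Let $Z=X+Y$. Keeping only the summand with the larger scale, we have
$$
h(Z\,|\,G,G')\geq n-n\,\EE\log\min\{G,G'\}
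=n-n\psi(\gamma)+\frac n2\,\EE\Big|\log\frac G{G'}\Big|.
$$
Now $\log G$ is distributed as $\log G_{\gamma+1}-G_1/\gamma$ with independent
terms. By Jensen's inequality,
$\EE|\log(G/G')|\geq\EE|G_1-G_1'|/\gamma=1/\gamma$. So, by \eqref{hP},
$$
h(Z)-h(X)\geq\frac n{2\gamma}+I(Z;\Sigma\,|\,B)-J.
$$
The sum of the coordinates of $Z$ equals $W/\Sigma$, where
$W=\sum_i\big(\frac{\cE_i}{1-B}+\frac{\cE_i'}B\big)$ and $(W,B)$ is independent
of $\Sigma$. Hence
$$
I(Z;\Sigma\,|\,B)\geq h(\log W-\log\Sigma\,|\,B)-h(\log W\,|\,B)
\geq\eta(2\gamma)-h(\log W\,|\,B).
$$
Given $B$, the variable $W_0=W/\EE(W\,|\,B)$ is a convex combination of
standard exponentials and has variance at most $1/n$. By concavity of the
logarithm, $\EE\log W_0\geq\psi(1)>-1$. Therefore
$$
h(\log W\,|\,B)=h(W_0\,|\,B)-\EE\log W_0\leq\tfrac12\log(2\pi e/n)+1.
$$
Finally, $\eta(\beta)\geq\frac12\log(2\pi/\beta)$ by \eqref{stirling}, and
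$\beta\leq2n$. Altogether,
$$
I(Z;\Sigma\,|\,B)-J\geq-\log2-\tfrac12\log(2e)-1>-3.
$$
This proves \eqref{sumlower}, and with it Theorem~\ref{thm:min}.

\section{Proof of Theorem \ref{thm:many}}\label{sec:many}

For a vector with finite covariance and finite entropy, write
$$
\rho(X)=\frac{2\pi e\,(\det\Cov X)^{1/n}}{H(X)}.
$$
This quantity is affine invariant. Choose the $T_i$ so that every $T_iX_i$ has
a scalar covariance matrix. The Gaussian upper bound on entropy then gives
$H(\sum T_iX_i)\leq\sum\rho(X_i)H(X_i)$. For many i.i.d.\ summands, no other
choice of the maps does asymptotically better.

\begin{lemma}\label{lem:clt}
Let $X,X_1,X_2,\dots$ be i.i.d.\ in $\RR^n$ with a bounded density and finite
covariance. Then
$$
\lim_{m\to\infty}\ \inf_{|\det T_i|=1}
\frac{H(T_1X_1+\dots+T_mX_m)}{mH(X)}=\rho(X).
$$
\end{lemma}

\begin{proof}
Only the lower bound remains to be shown. We may assume that $X$ is centered
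with identity covariance. Fix $\varepsilon\in(0,1)$.

Entropy is lower semicontinuous under $L^1$ convergence of densities bounded by
a common constant $M$, by Fatou's lemma applied to $g\log(M/g)\geq0$. The local
limit theorem for bounded densities therefore provides an $\ell$ with
$H(X_1+\dots+X_\ell)>(1-\varepsilon)2\pi e\ell$. By the same semicontinuity,
there is an open neighborhood $\mathcal O$ of the identity in the group
$\{|\det T|=1\}$ such that
\begin{equation}\label{block}
H(T_1X_1+\dots+T_\ell X_\ell)>(1-\varepsilon)2\pi e\ell
\end{equation}
whenever all $T_i\in\mathcal O$. This persists when all $T_i$ lie in one left
translate of $\mathcal O$.

Next, suppose $n\geq2$. By the singular value decomposition,
$h(X_1+TX_2)=h(A+DB)$, where $A,B$ are orthogonal images of $X_1,X_2$ and $D$
is diagonal with first entry $\|T\|$. The chain rule and conditioning give
\begin{align*}
h(A+DB)&\geq h(\|T\|B_1)+h(A_2,\dots,A_n\,|\,A_1)\\
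&\geq\log\|T\|+2h(X)-\frac n2\log(2\pi e).
\end{align*}
In the last step we used the Gaussian bounds on $h(A_1)$ and
$h(B_2,\dots,B_n)$. So there is $r>1$ such that
\begin{equation}\label{pair}
\|T_i^{-1}T_j\|>r\quad\Longrightarrow\quad H(T_iX_i+T_jX_j)\geq4\pi e.
\end{equation}
For $n=1$ this implication is vacuous. Cover the compact set
$\{|\det T|=1,\ \|T\|\leq r\}$ by finitely many, say $k$, left translates of
$\mathcal O$.

Given $T_1,\dots,T_m$, remove disjoint pairs of indices as in \eqref{pair} for
as long as possible. The remaining maps lie in a left translate of the above
compact set. Apart from at most $k\ell$ of them, they can thus be grouped into
blocks satisfying \eqref{block}. The entropy power inequality, applied to the
pairs and blocks, gives
$H(\sum T_iX_i)\geq(1-\varepsilon)2\pi e(m-k\ell)$, as required.
\end{proof}

Consequently,
\begin{equation}\label{Crho}
C(n,\gamma)=\sup_{\cP(n,\gamma)}\rho(X)\qquad(\gamma>2).
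\end{equation}
From $P=\cE/G$ one finds, with ${\bf 1}=(1,\dots,1)^T$,
$$
\Cov(P)=\frac1{(\gamma-1)(\gamma-2)}
\Big({\rm Id}+\frac{{\bf 1}{\bf 1}^T}{\gamma-1}\Big).
$$
By \eqref{hP}, $\rho(P)=C_P(n,\gamma)$, so $C(n,\gamma)\geq C_P(n,\gamma)$.
This lower bound tends to infinity as $\gamma\downarrow2$. Since the classes are
nested, $C(n,\gamma)=\infty$ for $\gamma\leq2$.

To bound $\rho$ from above, we pass to log-concave measures on cones. For
convex bodies this device is well known; see, e.g., \cite{Kl18}.

\begin{lemma}\label{lem:cone}
Suppose that $\zeta=G_a\Theta$ has a log-concave density on $\RR^d$, where
$\Theta$ is independent of $G_a$. Then
$$
\det\EE\zeta\zeta^T\leq(a+1)\,e^{2h(\zeta)-2c_0d}.
$$
If $c_0=1$ and $a=d$, equality holds for invertible linear images of a vector
of independent standard exponentials.
\end{lemma}

\begin{proof}
Let $M=\EE\zeta\zeta^T$ and $\mu=\EE\zeta$. Since
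$(\EE G_a)^2=\frac a{a+1}\EE G_a^2$, we have
$\langle\mu,\theta\rangle^2\leq\frac a{a+1}\langle M\theta,\theta\rangle$ for
all $\theta$. Taking $\theta=M^{-1}\mu$, we obtain
$$
\det\Cov(\zeta)=\big(1-\langle M^{-1}\mu,\mu\rangle\big)\det M
\geq\frac{\det M}{a+1}.
$$
Now apply \eqref{slicing}. For independent standard exponentials,
$\det M=d+1$ and $h(\zeta)=d$, and both sides scale alike under linear maps.
\end{proof}

\subsection*{Real $\gamma>2$}
The vector $\zeta=(SX,S)=R\,(X,1)/V(X)$ has the log-concave density
$s^{\gamma-1}e^{-sV(y/s)}/\Gamma(\beta)$ on $\RR^n\times(0,\infty)$. Changing
variables from $(X,\log S)$, we get
$$
h(\zeta)=h(X)+\eta(\beta)+(n+1)\log s_0.
$$
Volume-preserving affine maps of $X$ do not change $S$. We may therefore assume
that $\EE S^2X=0$ and $\EE S^2XX^T=\sigma^2{\rm Id}$. Then
$\det\EE\zeta\zeta^T=\sigma^{2n}\EE S^2\geq\sigma^{2n}s_0^2$. Moreover,
$(\beta+1)e^{2\eta(\beta)}\leq2\pi e(\beta+1)\psi'(\beta)\leq4\pi e$, because
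$\beta>3$. Lemma~\ref{lem:cone} with $a=\beta$ and $d=n+1$ gives
\begin{equation}\label{sigma}
\sigma^2\leq\big(4\pi e^{1-2c_0}\big)^{1/n}e^{-2c_0}s_0^2\,H(X).
\end{equation}

Fix $p\in(1,\gamma/2)$ with conjugate exponent $q$, and put $\xi=SX/\sigma$. We
claim that
\begin{equation}\label{shell}
\big\||\xi|^2/n-1\big\|_q\leq\varepsilon_n,
\end{equation}
where the finite sequence $\varepsilon_n\to0$ depends only on $q$. Write
$\xi=\mu+A\xi_0$, where $\mu=\EE\xi$, $|\mu|<1$,
$A=({\rm Id}-\mu\mu^T)^{1/2}$, and $\xi_0$ is centered and log-concave with
identity covariance. Then
$$
|\xi|^2=|\xi_0|^2-\langle\mu,\xi_0\rangle^2+2\langle A\mu,\xi_0\rangle+|\mu|^2.
$$
By Borell's lemma \cite{Bor}, the last three terms are bounded in $L^q$
uniformly in $n$, and so is each moment of $|\xi_0|/\sqrt n$. Klartag's
thin-shell theorem \cite{Kl07} states that $|\xi_0|/\sqrt n\to1$ in
probability, uniformly over such vectors. These facts give \eqref{shell}.

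By the arithmetic-geometric mean and H\"older inequalities,
$$
(\det\Cov X)^{1/n}\leq\frac{\EE|X|^2}n=\sigma^2\,\EE\frac{|\xi|^2}{nS^2}
\leq\sigma^2\big(\EE S^{-2}+\varepsilon_n\|S^{-2}\|_p\big).
$$
Combining this with \eqref{sigma}, and with \eqref{moments} for $a=2$ and
$a=2p$, we obtain
$$
\rho(X)\leq2\pi e^{1-2c_0}\big(4\pi e^{1-2c_0}\big)^{1/n}e^{2\psi(\gamma)}
\Big(\frac1{(\gamma-1)(\gamma-2)}+\varepsilon_n\|G_\gamma^{-2}\|_p\Big).
$$
The right-hand side is bounded in $n$, which completes part (a). When $c_0=1$,
it has the same limit as $C_P(n,\gamma)$, by \eqref{Jbound}. This gives the
limit in part (b).

\subsection*{Integer $\gamma\geq3$}
Take $c_0=1$ and assume that $\EE X=0$. Put
$$
k=\gamma-2,\qquad b=n+k=\beta-2,\qquad K=\int V^{-b}dx<\infty.
$$
Let $X_*$ have density $V^{-b}/K$, let $\Omega$ be uniform on the simplex
$\{u\in[0,\infty)^k:\sum u_i=1\}$, and take $X_*,\Omega,G_b$ independent. The
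vector
$$
\zeta=\frac{G_b}{V(X_*)}\,(X_*,\Omega)
$$
in $\RR^b$ has the log-concave density
$$
\frac{\Gamma(k)}{\Gamma(b)K}\,e^{-sV(y/s)},\qquad
(y,u)\in\RR^n\times(0,\infty)^k,\quad s=u_1+\dots+u_k.
$$
At the point $\zeta$ the quantity $sV(y/s)$ equals $G_b$, so
$h(\zeta)=b+\log(\Gamma(b)K/\Gamma(k))$. Since $V^{-2}V^{-b}=f$,
$$
\EE\zeta\zeta^T=\frac{b(b+1)}K
\begin{pmatrix}\Cov X&0\\0&\EE\Omega\Omega^T\end{pmatrix}.
$$
Lemma~\ref{lem:cone} with $a=d=b$ gives
\begin{equation}\label{detK}
\det\Cov X\leq c_1K^{b+2}=c_1K^\beta,
\end{equation}
where $c_1$, like $c_2$ below, depends only on $n$ and $\gamma$. For the
centered Pareto vector, $\zeta$ is a linear image of $b$ independent standard
exponentials, so \eqref{detK} is then an equality.

On the other hand, $K=\EE V(X)^2=\EE S^{-2}/\EE R^{-2}$ and
$h(X)=\beta\,\EE\log V(X)=\beta(\psi(\beta)-\log s_0)$. Hence
$$
K^\beta e^{-2h(X)}=c_2\big(s_0^2\,\EE S^{-2}\big)^\beta.
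$$
By \eqref{moments}, this too is largest for the Pareto density. Thus
$\rho(X)\leq\rho(P)=C_P(n,\gamma)$, and \eqref{Crho} completes the proof of
Theorem~\ref{thm:many}.

\section{Remarks}\label{sec:rmk}

Suppose that $\beta\geq\max\{n+1,\beta_0n\}$ with $\beta_0>1$. Then
$\delta(\gamma)\leq1$ and $J\leq n/\gamma$, so that
$$
\delta(\gamma)+\frac Jn\leq1+\frac1\gamma\leq\frac\beta\gamma
\leq\frac{\beta_0}{\beta_0-1}.
$$
Theorem~\ref{thm:main} therefore gives \eqref{old} with the convexity
hypothesis placed on $X$ instead of $X-Y$, which is the form asked for in
\cite{BM13}. The same constant serves for $X+Y$, where \cite{BM13} has its
square. In this range our constant is $4+o(1)$ as $n\to\infty$, for every fixed
$\beta_0>1$.

The quantity $\frac n2\log\rho(X)$ is the relative entropy of $X$ with respect
to the Gaussian law of the same mean and covariance. So, given the sharp bound
of \cite{OAI}, the last argument shows that for integer $\gamma\geq3$ the Pareto
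law maximizes the entropic distance to normality in $\cP(n,\gamma)$.
Integrality is used because the simplex carrying $\Omega$ has dimension
$\gamma-3$. We have not proved the exact statement for other $\gamma>2$.

We also do not know whether the Pareto law attains $\Delta(n,\gamma)$ exactly
in a fixed dimension. For sums, Theorem~\ref{thm:min} shows that the
coefficient $\delta(\gamma)$ in \eqref{upper} is within $2\gamma$ of the best
one when $\gamma\leq1$, but we do not claim that it is optimal. In the
log-concave case Fu and Li \cite{FL} have shown that, for sums, $\log2$ can be
lowered.

\end{document}
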